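\documentclass{llncs}
\usepackage{amssymb,amsmath,stmaryrd}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\oer}{\overline{er}}
\newcommand{\her}{\widehat{er}}

\begin{document}
\pagestyle{headings}
\title{Minimax Rates for Lifelong Learning of Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the problem of choosing, from a family of finite pseudodimension, a kernel that allows large margin classification on future tasks. The bound of Pentina and Ben-David for this problem has a term that remains positive however many tasks are observed. We prove a stronger bound under the same assumptions and show when this term can be removed. If some kernel in the family separates all tasks with a margin, then a fixed number of examples per task is enough for the error to tend to zero. We find this number exactly and determine the minimax rate of convergence. For arbitrary task environments our bound is minimax optimal up to an absolute constant, provided that the number of tasks is at most exponential in the inverse squared margin.
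\end{abstract}

\section{Introduction}

The success of a kernel method depends on the kernel, and a single small training set says little about which kernel to use. A learner that has met many related tasks is in a better position. It can look for a kernel that suited all of them and keep it for the tasks to come. In this \emph{lifelong} scenario there are two resources, the number $n$ of observed tasks and the number $m$ of examples per task. Often the first is plentiful and the second is not, for instance when every task is one user of a service. It is therefore important to know how far more tasks can make up for few examples.

Pentina and Ben-David~\cite{PB} analyzed this scenario for an arbitrary family of kernels that are bounded by $B$ and have pseudodimension $d$. Let $\gamma$ be the margin and $R=B/\gamma^2$. Their lifelong learning theorem (Theorem~5 in~\cite{PB}) bounds the estimation error by a quantity of order
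\begin{equation}
\sqrt{\frac{R\ln^2m}{m}}+\sqrt{\frac{d\ln(nR)}{n}}.
\label{eq:old}
\end{equation}
The first term does not depend on $n$. It is the price of learning a predictor for every observed task, although the lifelong learner only has to output a kernel.

In this work we strengthen that theorem and complement it with lower bounds. Our main result, Theorem~\ref{thm:main}, replaces the first term of~\eqref{eq:old} by one that depends on the fraction of training sets that the kernel fails to separate. When this fraction is zero, the whole bound vanishes as $n$ grows. In the \emph{realizable} case, where some kernel separates all tasks with margin $\gamma$, this leads to a sharp threshold. For $m\le R$ the minimax error stays above a constant for every $n$. For $m>R$ it equals
\[
\Delta+\frac{\Delta^{1/\lfloor R\rfloor}}{m},\qquad\text{where }\Delta=\frac dn\ln\frac{en}{d},
\]
up to factors that depend only on $R$ (Theorem~\ref{thm:real}). Without realizability we obtain the rate $\sqrt{R/m}+\sqrt{d\ln(eR)/n}$. For large $R$ we prove that no rule for choosing a kernel from the family improves on it by more than an absolute constant when $n\le de^R$, and that an excess error of order $\min\{1,R/m\}$ remains for every $n$ (Theorem~\ref{thm:agn}).

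\subsection{Related previous work}

\noindent\textbf{Multi-task and Lifelong Learning.}
The model of a task environment is due to Baxter~\cite{Baxter}. Maurer~\cite{Maurer} and Maurer et al.~\cite{MPR} proved bounds without logarithmic factors in $n$ and $m$ for classes of feature maps. We borrow from them the idea of comparing the training error of a representation with its own expectation. Their bounds, like~\eqref{eq:old}, keep a term of order $1/\sqrt m$. Other guarantees rely on task diversity~\cite{TJJ} or on PAC-Bayesian arguments~\cite{ZL}.

The work closest to ours is that of Aliakbarpour et al.~\cite{Ali}. They showed that in the realizable case a linear representation of dimension $r$ for halfspaces can be learned from $r+2$ examples per task. The idea of relating the error of a representation to the probability of drawing a non-separable sample is theirs. Alon et al.~\cite{AHMS} characterized when a bounded $m$ suffices for empirical risk minimizers over a finite collection of VC classes. These results need task-specific classes of finite VC dimension in which non-separability is witnessed by a bounded number of examples. Kernel classes have neither property in general. We show that the gap between two margins can replace both, and our lower bounds are not restricted to empirical risk minimizers.

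\noindent\textbf{Multiple Kernel Learning.}
The pseudodimension of a kernel family was introduced by Srebro and Ben-David~\cite{SB}, whose covering technique underlies~\cite{PB}. Single-task bounds based on Rademacher complexities appear in~\cite{YC,CMR}. For a fixed kernel, tight uniform margin bounds were obtained by Larsen and Schalburg~\cite{LS}. Lower bounds for learning a predictor do not transfer to our problem, because choosing a kernel is closer to testing whether a good predictor exists. For halfspaces without a margin, that single-task testing problem is studied in~\cite{Chen}.

Section~\ref{sec:prel} contains the setup and our two tools. Section~\ref{sec:mt} applies the first of them to the multi-task scenario. The main theorem is proved in Section~\ref{sec:ll}, and its optimality is the subject of Section~\ref{sec:lb}.

\section{Preliminaries}
\label{sec:prel}

\subsection{Formal Setup}

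A task is a distribution $P$ over $X\times\{-1,1\}$. The learner receives $z=(\bz_1,\dots,\bz_n)$, where $\bz_i=((x_{ij},y_{ij}))_{j=1}^m$ is an i.i.d.\ sample from a task $P_i$. In the multi-task scenario the tasks are fixed. In the lifelong scenario they are drawn independently from an unknown distribution $Q$, the environment.

The learner also knows a family $\cK$ of kernels with $K(x,x)\le B$. For $K\in\cK$ with feature map $\phi$ we put $\cF_K=\{x\mapsto\langle w,\phi(x)\rangle:\|w\|\le1\}$. The pseudodimension of $\cK$ is the VC dimension of the functions $(x,x',t)\mapsto\llbracket K(x,x')\ge t\rrbracket$, $K\in\cK$. We assume that it is at most $d$, where $d\ge1$. Kernels are jointly measurable and, as usual, the suprema and infima below are assumed to be measurable.

Throughout we fix two margins $0\le\rho<\gamma\le\sqrt B$ and write
\[
R=\frac{B}{(\gamma-\rho)^2}.
\]
The introduction and~\cite{PB} concern $\rho=0$. A guarantee with $\rho>0$ says more, since it ensures that new tasks can be learned with the selected kernel by a large margin method. The errors of a kernel on a task are
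\[
er^\gamma_P(K)=\inf_{h\in\cF_K}P\{yh(x)<\gamma\},\qquad
\oer^\rho_P(K)=\inf_{h\in\cF_K}P\{yh(x)\le\rho\},
\]
and $er^\gamma(K)$, $\oer^\rho(K)$ are their expectations over $P\sim Q$. The bar indicates that ties count as errors. This only strengthens our upper bounds, and it is needed at $\rho=0$ because $0\in\cF_K$. We use two empirical quantities:
\begin{align*}
\her^\gamma_z(K)&=\frac1n\sum_{i=1}^n\inf_{h\in\cF_K}\frac1m\sum_{j=1}^m\llbracket y_{ij}h(x_{ij})<\gamma\rrbracket,\\
\hat p_z(K)&=\frac1n\sum_{i=1}^n\llbracket\text{no $h\in\cF_K$ has $y_{ij}h(x_{ij})\ge\gamma$ for all $j$}\rrbracket.
\end{align*}

A \emph{loss} is a $1/(\gamma-\rho)$-Lipschitz function $\ell:\mathbb{R}\to[0,1]$. The \emph{ramp loss} equals $1$ up to $\rho$, equals $0$ from $\gamma$ on, and is linear in between. We write $\ell_P(h)$ for the mean of $\ell(yh(x))$ under $P$ and $\ell_\bz(h)$ for its average over a sample $\bz$. For every fixed kernel, symmetrization and contraction give the standard bound~\cite{BM}
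\begin{equation}
\E_{\bz\sim P^m}\sup_{h\in\cF_K}\big(\ell_P(h)-\ell_\bz(h)\big)\le2\sqrt{R/m}.
\label{eq:rad}
\end{equation}
The letters $c$ and $C$ denote positive absolute constants, and $[N]=\{1,\dots,N\}$.

\subsection{Covering numbers and Pseudodimensions}

We need two known consequences of finite pseudodimension. Let $0<\alpha\le B$.
\begin{itemize}
\item[(F1)] For every probability measure on $X\times X$, the family $\cK$ has an $\alpha$-cover in $L_1$ that consists of at most $(60B/\alpha)^d$ of its elements. This follows by rescaling Haussler's bound $e(d+1)(2e/\epsilon)^d$ on the $\epsilon$-packing numbers in $L_1$ of $[0,1]$-valued classes~\cite{Haussler}.
\item[(F2)] Given $T\ge d$ pairs of points, $\cK$ can be split into at most $(3eTB/(\alpha d))^d$ parts so that kernels in one part differ by less than $\alpha$ on each pair. This is Sauer's lemma, with the multiples of $\alpha$ in $[-B,B]$ as thresholds.
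\end{itemize}
For a distribution $\nu$ on $X$, let $D_\nu(K,K')$ be the Hausdorff distance between $\cF_K$ and $\cF_{K'}$ in $L_1(\nu)$. In~\cite{PB} this distance is controlled through square roots of Gram matrices on an auxiliary sample. Duality gives a sharper estimate.

\begin{lemma}
\label{lem:cover}
For any distributions $\nu_1,\dots,\nu_n$ on $X$ and any $0<\eta\le\sqrt B$ there is a set $\tilde\cK\subset\cK$ of size at most $(60B/\eta^2)^d$ such that every $K\in\cK$ has a $\tilde K\in\tilde\cK$ with $\frac1n\sum_iD_{\nu_i}(K,\tilde K)^2\le\eta^2$.
\end{lemma}
\begin{proof}
For a measurable $a:X\to[-1,1]$ we have
\[
S_K(a):=\sup_{h\in\cF_K}\int ah\,d\nu=\Big(\iint a(x)a(x')K(x,x')\,d\nu(x)\,d\nu(x')\Big)^{1/2}.
\]
By the Hahn--Banach theorem, the $L_1(\nu)$ distance from $h\in\cF_K$ to the convex set $\cF_{K'}$ is $\sup_a(\int ah\,d\nu-S_{K'}(a))\le\sup_a(S_K(a)-S_{K'}(a))$. Since $(\sqrt u-\sqrt v)^2\le|u-v|$, we obtain
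\[
D_\nu(K,K')^2\le\|K-K'\|_{L_1(\nu\otimes\nu)}.
\]
Now apply (F1) with $\alpha=\eta^2$ to the measure $\frac1n\sum_i\nu_i\otimes\nu_i$.
\qed
\end{proof}

\subsection{Separability of small samples}

For a sample $\bz$ of size $m$, let $M_K(\bz)$ be the squared distance from the origin to the convex hull of the vectors $y_j\phi(x_j)$:
\[
M_K(\bz)=\min\Big\{\sum_{j,l}a_ja_ly_jy_lK(x_j,x_l):\ a_j\ge0,\ \sum_ja_j=1\Big\}.
\]
The sample is separated with margin $\gamma$ by some $h\in\cF_K$ if and only if $M_K(\bz)\ge\gamma^2$. Also, $|M_K(\bz)-M_{K'}(\bz)|\le\max_{j,l}|K(x_j,x_l)-K'(x_j,x_l)|$.

One configuration turns out to be extremal. For orthonormal $e_0,e_1,\dots$ let
\begin{equation}
v_0=\sqrt B\,e_0,\qquad v_i=\rho\,e_0+\sqrt{B-\rho^2}\,e_i\quad(i\ge1),
\label{eq:config}
\end{equation}
and for $\lambda\in[0,1]$ let
\[
\psi_j(\lambda)=\big(\lambda\rho+(1-\lambda)\sqrt B\big)^2+\lambda^2\,\frac{B-\rho^2}{j}.
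\]
The squared distance from the origin to the convex hull of $v_1,\dots,v_j$ is $\psi_j(1)$. For $v_0,\dots,v_j$ it is $\min_\lambda\psi_j(\lambda)$. We define
\begin{align*}
m^*&=\min\{j\ge1:\psi_j(1)<\gamma^2\}=\Big\lfloor\frac{B-\rho^2}{\gamma^2-\rho^2}\Big\rfloor+1,\\
k^*&=\min\{j\ge1:\min_\lambda\psi_j(\lambda)<\gamma^2\}.
\end{align*}
The Gram matrix of $v_0,\dots,v_j$ dominates that of $v_1,\dots,v_{j+1}$ entrywise, so $k^*\in\{m^*-1,m^*\}$. For $\rho=0$ we have $m^*=\lfloor R\rfloor+1$ and $k^*=\lfloor R\rfloor$.

\begin{definition}
A pair $(k,s)$, with $k$ a positive integer and $0<s<1$, is admissible for $m$ if either $k\le m$ and $\psi_k(1)\le(1-s)\gamma^2$, or $k<m$ and $\min_\lambda\psi_k(\lambda)\le(1-s)\gamma^2$.
\end{definition}

There is an $s^*$, depending only on $B,\gamma,\rho$, such that $(k^*,s^*)$ is admissible for all $m\ge m^*$. If $\rho\le\gamma/2$ and $k=\lceil4B/\gamma^2\rceil$, then $(k,1/2)$ is admissible for all $m\ge k$.

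The next lemma shows that a small sample can expose a bad kernel. Its proof combines a duality argument in the style of Impagliazzo's hard-core lemma~\cite{Imp} with Maurey's sampling argument~\cite{Pisier}. Related dimension-free theorems of convexity can be found in~\cite{ABMT}.

\begin{lemma}
\label{lem:core}
Let $(k,s)$ be admissible for $m$, and let $\epsilon=\oer^\rho_P(K)$. Then
\[
\Pr_{\bz\sim P^m}\big\{M_K(\bz)<(1-s/2)\gamma^2\big\}\ge\frac s4\,\min\Big\{1,\frac{m\epsilon}{k}\Big\}^k.
\]
\end{lemma}
\begin{proof}
Assume $\epsilon>0$. Let $A$ be the set of probability densities $a$ with respect to $P$ that satisfy $a\le1/\epsilon$. Define the vector $\mu_a$ by $\langle w,\mu_a\rangle=\E_P[a(x,y)\,y\langle w,\phi(x)\rangle]$ for all $w$. The set $A$ is convex and weakly compact in $L_2(P)$, and $a\mapsto\mu_a$ is linear and bounded. Hence $\{\mu_a:a\in A\}$ has an element $\mu=\mu_{a^*}$ of minimal norm.

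We claim that $\|\mu\|\le\rho$. Otherwise $w=\mu/\|\mu\|$ satisfies $\langle w,\mu_a\rangle\ge\|\mu\|>\rho$ for all $a\in A$. But the set $E=\{y\langle w,\phi(x)\rangle\le\rho\}$ has $P(E)\ge\epsilon$. So $a=\mathbf{1}_E/P(E)$ belongs to $A$ and has $\langle w,\mu_a\rangle\le\rho$, a contradiction.

Let $P^*$ have density $a^*$. Then $P=\epsilon P^*+(1-\epsilon)P'$ for some distribution $P'$, so we can generate each example by first tossing a coin that selects $P^*$ with probability $\epsilon$. A binomial variable with an integer mean has this mean as its median~\cite{KB}. Thus, if $\epsilon\ge k/m$, at least $k$ coins select $P^*$ with probability at least $1/2$. If $\epsilon<k/m$, toss coins with bias $k/m$ and keep each success with probability $m\epsilon/k$. In both cases at least $k$ examples come from $P^*$ with probability at least $\frac12\min\{1,m\epsilon/k\}^k$.

Condition on such an outcome of the coins. Let $\bar v$ be the average of $y\phi(x)$ over the first $k$ examples that come from $P^*$. In the first case of admissibility put $\lambda=1$ and $v=0$. In the second case let $\lambda$ minimize $\psi_k$ and let $v$ be the vector $y\phi(x)$ of the first of the remaining examples. Then $\lambda\bar v+(1-\lambda)v$ lies in the convex hull of the sample, and by independence
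\[
\E\|\lambda\bar v+(1-\lambda)v\|^2\le\big(\lambda\|\mu\|+(1-\lambda)\sqrt B\big)^2+\lambda^2\,\frac{B-\|\mu\|^2}{k}.
\]
The right-hand side is non-decreasing in $\|\mu\|$, so it is at most $\psi_k(\lambda)\le(1-s)\gamma^2$. By Markov's inequality, $M_K(\bz)<(1-s/2)\gamma^2$ with conditional probability at least $1-\frac{1-s}{1-s/2}\ge\frac s2$.
\qed
\end{proof}

\section{Multi-task Kernel Learning}
\label{sec:mt}

Before turning to the lifelong scenario we record what Lemma~\ref{lem:cover} gives for fixed tasks $P_1,\dots,P_n$. For a loss $\ell$, let
\[
\Phi_K(z)=\frac1n\sum_{i=1}^n\sup_{h\in\cF_K}\big(\ell_{P_i}(h)-\ell_{\bz_i}(h)\big),\qquad G_K=\E\,\Phi_K(z).
\]
Thus $G_K$ is the expected uniform estimation error on these tasks when $K$ is known in advance.

\begin{theorem}
\label{thm:mt}
If $nm\ge d$, then with probability at least $1-\delta$
\[
\sup_{K\in\cK}|\Phi_K(z)-G_K|\le C\sqrt{\frac{d\ln(eRnm/d)+\ln(1/\delta)}{nm}}.
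\]
\end{theorem}
\begin{proof}
Changing one example changes every $\Phi_K$ by at most $1/(nm)$. By McDiarmid's and Jensen's inequalities it suffices to bound $\E\sup_K|\Phi_K(z)-\Phi_K(z')|$, where $z'$ is an independent copy of $z$. Exchanging corresponding examples of $z$ and $z'$ independently at random does not alter this expectation. We condition on the examples, so that only the exchanges are random.

Let $\nu_i$ be the average of three distributions on $X$: the marginal of $P_i$ and the empirical marginals of $\bz_i$ and $\bz_i'$. It is not affected by the exchanges. On both samples,
\[
|\Phi_K-\Phi_{\tilde K}|\le\frac{3}{\gamma-\rho}\cdot\frac1n\sum_iD_{\nu_i}(K,\tilde K).
\]
Apply Lemma~\ref{lem:cover} with $\eta=(\gamma-\rho)\sqrt{d/(nm)}$. At a cost of $6\sqrt{d/(nm)}$ we may restrict the supremum to a set $\tilde\cK$ of at most $(60Rnm/d)^d$ kernels. For each of them $\Phi_K(z)-\Phi_K(z')$ has mean zero and changes by at most $2/(nm)$ with each exchange. So it is sub-Gaussian with variance parameter $1/(nm)$, and the expected maximum of the absolute values is at most $\sqrt{2\ln(2|\tilde\cK|)/(nm)}$.
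\qed
\end{proof}

\noindent\textbf{Discussion:}
Take the ramp loss. Then for all $K$ and all $h_1,\dots,h_n\in\cF_K$, the average error exceeds the empirical $\gamma$-margin error by at most $G_K$ plus the bound above. By~\eqref{eq:rad} we have $G_K\le2\sqrt{R/m}$, whereas the corresponding term of Theorem~3 in~\cite{PB} has order $\sqrt{R\ln^2m/m}$. Moreover, as $n$ grows the estimation error approaches the actual value of $G_K$ for the given kernel and tasks, which may be far below the worst case.

\section{Lifelong Kernel Learning}
\label{sec:ll}

In the lifelong scenario the training sets are i.i.d.\ copies of a random sample $\bz$, obtained by drawing $P\sim Q$ and then $\bz\sim P^m$. We first prove uniform convergence for two statistics of $\bz$, and then relate their expectations to the error on new tasks. The first statistic is $g_K(\bz)=\inf_{h\in\cF_K}\ell_\bz(h)$.

\begin{lemma}
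\label{lem:g}
For every loss, $W=\sup_K|\frac1n\sum_ig_K(\bz_i)-\E g_K(\bz)|$ satisfies $\E W\le C\sqrt{d\ln(eR)/n}$. Moreover, $W\le\E W+\sqrt{\ln(3/\delta)/(2n)}$ with probability at least $1-\delta/3$.
\end{lemma}
\begin{proof}
If $\nu_i$ is the empirical marginal of $\bz_i$, then $|g_K(\bz_i)-g_{K'}(\bz_i)|\le D_{\nu_i}(K,K')/(\gamma-\rho)$. By Lemma~\ref{lem:cover}, for $u\le1$ the class $\{g_K\}$ has a $u$-cover of size at most $(60R/u^2)^d$ in the empirical $L_2$ metric. Symmetrization and Dudley's entropy bound give $\E W\le Cn^{-1/2}\int_0^1\sqrt{d\ln(60R/u^2)}\,du$. The second claim is McDiarmid's inequality.
\qed
\end{proof}

The second statistic is separability. Let $p(K)=\Pr\{M_K(\bz)<(1-s/2)\gamma^2\}$ and
\begin{equation}
\Gamma=d\ln\frac{66nm^2B}{s\gamma^2d}+\ln\frac6\delta.
\label{eq:Gamma}
\end{equation}

\begin{lemma}
\label{lem:p}
Let $n\ge d$ and $0<s<1$. With probability at least $1-\delta/3$, all $K\in\cK$ satisfy $p(K)\le4\hat p_z(K)+5\Gamma/n$.
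\end{lemma}
\begin{proof}
Suppose that $K$ violates the inequality, so that in particular $np(K)\ge8$. Draw $n$ further training sets $\bz_i'$. By Chebyshev's inequality, with probability at least $1/2$,
\begin{equation}
\big|\{i:M_K(\bz'_i)<(1-s/2)\gamma^2\}\big|\ge np(K)/2>2n\hat p_z(K)+5\Gamma/2.
\label{eq:ghost}
\end{equation}
So it suffices to show that~\eqref{eq:ghost} holds for some $K$ with probability at most $\delta/6$.

Fix the $2n$ sets and exchange $\bz_i$ with $\bz_i'$ independently at random. Apply (F2) with $\alpha=s\gamma^2/4$ to the $2nm^2$ pairs of points that lie in a common set. This gives at most $(66nm^2B/(s\gamma^2d))^d$ parts. Fix a part and a kernel $\tilde K$ in it, and mark the sets with $M_{\tilde K}<(1-s/4)\gamma^2$. For every $K$ in the part, marked sets have $M_K<\gamma^2$, and sets with $M_K<(1-s/2)\gamma^2$ are marked.

Let $U$ and $U'$ count the marked sets among the $\bz_i$ and among the $\bz'_i$. If~\eqref{eq:ghost} holds for a kernel in the part, then $U'>2U+5\Gamma/2$, which means $U'-U>(U+U'+5\Gamma)/3$. The number $b=U+U'$ does not depend on the exchanges, and $U'-U$ is a sum of at most $b$ independent signs. The event is impossible if $b=0$. Otherwise, by Hoeffding's inequality, its probability is at most $\exp(-(b+5\Gamma)^2/(18b))\le e^{-\Gamma}$. A union bound over the parts completes the proof.
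\qed
\end{proof}

We can now state the main result.

\begin{theorem}
\label{thm:main}
Let $\cK$ be a family of kernels bounded by $B$ with pseudodimension at most $d\le n$. Let $0<\delta<1$ and $\epsilon_n=C\sqrt{(d\ln(eR)+\ln(1/\delta))/n}$. For every environment, with probability at least $1-\delta$, the following hold for all $K\in\cK$.
\begin{itemize}
\item[(a)] For any $m\ge1$,
\[
\oer^\rho(K)-2\sqrt{R/m}-\epsilon_n\ \le\ \her^\gamma_z(K)\ \le\ er^{2\gamma}(K)+\epsilon_n.
\]
\item[(b)] If $(k,s)$ is a fixed pair admissible for $m$, then
\[
\oer^\rho(K)\le\min\Big\{\tau_K,\ \her^\gamma_z(K)+\epsilon_n+2\tau_K\sqrt{R/m}\Big\}+\frac km\,\tau_K^{1/k},
\]
where $\tau_K=\min\big\{1,\frac{20}{s}\big(\hat p_z(K)+\frac\Gamma n\big)\big\}$ and $\Gamma$ is given by~\eqref{eq:Gamma}.
\end{itemize}
\end{theorem}
\begin{proof}
Let $g_K$ correspond to the ramp loss. Let $g_K'$ correspond to the loss that decreases linearly from $1$ at $\gamma$ to $0$ at $2\gamma$. With probability at least $1-\delta$, Lemma~\ref{lem:g} holds for both losses and, for part (b), so does Lemma~\ref{lem:p}. Since the ramp loss lies between $\llbracket u\le\rho\rrbracket$ and $\llbracket u<\gamma\rrbracket$, inequality~\eqref{eq:rad} and Lemma~\ref{lem:g} give
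\begin{equation}
\oer^\rho_P(K)\le\E_{\bz\sim P^m}g_K(\bz)+2\sqrt{R/m},\qquad \E g_K(\bz)\le\her^\gamma_z(K)+\epsilon_n.
\label{eq:two}
\end{equation}
Averaging over $P\sim Q$ proves the left inequality in (a). The right one follows from
\[
\her^\gamma_z(K)\le\frac1n\sum_ig'_K(\bz_i)\le\E g'_K(\bz)+\epsilon_n\le er^{2\gamma}(K)+\epsilon_n,
\]
where the last step uses, for each task, that the expectation of an infimum is at most the infimum of the expectations.

For (b), let $u_P=\min\{1,m\,\oer^\rho_P(K)/k\}^k$. By Lemmas~\ref{lem:core} and~\ref{lem:p},
\[
\E_{P\sim Q}\,u_P\le\min\{1,4p(K)/s\}\le\tau_K.
\]
If $u_P<1$, then $\oer^\rho_P(K)=\frac kmu_P^{1/k}$. If $u_P=1$, we use $\oer^\rho_P(K)\le1$ and~\eqref{eq:two}. So for every task
\[
\oer^\rho_P(K)\le\min\Big\{u_P,\ \E_{\bz\sim P^m}g_K(\bz)+2u_P\sqrt{R/m}\Big\}+\frac km\,u_P^{1/k}.
\]
Take the expectation over $P$, and apply Jensen's inequality and the second part of~\eqref{eq:two}.
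\qed
\end{proof}

\noindent\textbf{Discussion:}
The theorem makes no assumption about the environment.
\begin{enumerate}
\item For $\rho=0$, part (a) has the form of Theorem~5 in~\cite{PB}, without the logarithms of $m$ and $n$ in~\eqref{eq:old}. Its right inequality has no term in $m$ at all.
\item Part (b) changes the limit as $n\to\infty$. For any fixed $m\ge m^*$, every kernel that separates all training sets with margin $\gamma$ has an error bound that tends to zero, while~\eqref{eq:old} tends to a positive number.
\item Take $\rho=\gamma/2$, $k=\lceil4B/\gamma^2\rceil\le m$ and $s=1/2$. A kernel that separates all training sets has error at most $\epsilon$ as soon as
\[
n\ge40\,\Gamma\,\max\big\{2/\epsilon,\ (2k/(m\epsilon))^k\big\}.
\]
So $m=O(R/\epsilon)$ and $n=\tilde O(d/\epsilon)$ suffice, where~\eqref{eq:old} requires at least $R/\epsilon^2$ and $d/\epsilon^2$. With more tasks, $m$ can be lowered all the way to $k$.
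\end{enumerate}

\section{Minimax Rates}
\label{sec:lb}

A learner is any, possibly randomized, rule that maps $z$ to a kernel $\hat K\in\cK$. The \emph{excess error} of a kernel $K$ is $\oer^\rho(K)-\inf_{K'\in\cK}er^\gamma(K')$. Let $\cE(n,m,d)$ be the supremum, over all input spaces and all families bounded by $B$ with pseudodimension at most $d$, of
\[
\inf_{\hat K}\ \sup_Q\ \E\big[\text{excess error of }\hat K\big].
\]
We define $\cE_0(n,m,d)$ in the same way, using only \emph{realizable} environments, those with $er^\gamma(K)=0$ for some $K\in\cK$.

In this section $n\ge d\ge2$ and $t=\lceil6n/d\rceil\le7n/d$. An \emph{instance with gap $\beta$} consists of a finite family of kernels bounded by $B$ with pseudodimension at most $2$, and a finite set of environments, with two properties. First, all excess errors are non-negative. Second, if the environment is chosen uniformly at random, then every learner that sees $t$ training sets has expected excess error at least $\beta$.

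\begin{lemma}
\label{lem:sum}
If there is an instance with gap $\beta$, then $\cE(n,m,d)\ge\beta/2$. If its environments are realizable, then $\cE_0(n,m,d)\ge\beta/2$.
\end{lemma}
\begin{proof}
Take $\lfloor d/2\rfloor\ge d/3$ disjoint copies of the input space. Let $\cK$ consist of all kernels that vanish across copies and coincide on each copy with some kernel of the instance. A shattered set has no pair across copies and at most two pairs in each copy, so the pseudodimension is at most $d$.

Choose an environment independently for each copy. To generate a task, pick a copy uniformly and draw from its environment. This preserves realizability, and the excess error is the average of the excess errors on the copies. By Markov's inequality a given copy receives at most $t$ tasks with probability at least $1/2$. The data from the other copies are independent of its environment. Hence its expected excess error is at least $\beta/2$.
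\qed
\end{proof}

\subsection{Realizable environments}

The lower bound rests on the fact that $r$ examples cannot reveal whether a random distribution always has at most $r$ atoms. Let $U$ be the uniform distribution on $[0,1]$.

\begin{lemma}
\label{lem:atoms}
For every $r\ge1$ there are distributions $\Pi_0,\Pi_1$ over probability measures on $[0,1]$ such that:
\begin{itemize}
\item[(i)] $\Pi_0$ is concentrated on measures supported by at most $r$ points;
\item[(ii)] $\beta_r:=\Pi_1(\{U\})>0$ and $\Pi_0\le2\Pi_1$;
\item[(iii)] $\E_{\nu\sim\Pi_0}\nu^{\otimes j}=\E_{\nu\sim\Pi_1}\nu^{\otimes j}$ for all $j\le r$.
\end{itemize}
\end{lemma}
\begin{proof}
By inclusion and exclusion, point masses satisfy
\[
\sum_{S\subset[r]}(-1)^{r-|S|}\Big(\sum_{i\in S}\delta_{x_i}\Big)^{\otimes r}=\sum_{\pi}\delta_{x_{\pi(1)}}\otimes\dots\otimes\delta_{x_{\pi(r)}},
\]
where $\pi$ ranges over the permutations of $[r]$. Let $U_j$ be the empirical measure of $j$ independent uniform points. Taking expectations over uniform $x_1,\dots,x_r$ gives
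\[
\sum_{j=1}^r(-1)^{r-j}\binom rj j^r\,\E\,U_j^{\otimes r}=r!\,U^{\otimes r}.
\]
Move the negative terms to the right and divide by the total mass. The left side now defines $\Pi_0$, and the right side defines a distribution $\Pi'$ with an atom at $U$. Put $\Pi_1=(\Pi_0+\Pi')/2$. Property (iii) for $j<r$ follows by taking marginals.
\qed
\end{proof}

\begin{theorem}
\label{thm:real}
Let $0\le\rho<\gamma\le\sqrt B$, $n\ge d\ge2$ and $\Delta=\frac dn\ln\frac{en}d$. Up to positive factors that depend only on $B,\gamma,\rho$,
\[
\cE_0(n,m,d)\asymp
\begin{cases}
1&\text{if }m<m^*,\\[2pt]
\Delta+\Delta^{1/k^*}/m\quad&\text{if }m\ge m^*.
\end{cases}
\]
\end{theorem}
\begin{proof}
\emph{Upper bound.} Let $m\ge m^*$. The learner keeps
\[
m'=\min\{m,\max\{m^*,\lceil n/d\rceil\}\}
\]
examples of every task and returns a kernel that separates all the shortened sets with margin $\gamma$. Such a kernel exists almost surely. Apply Theorem~\ref{thm:main}(b) with $(k^*,s^*)$ and $\delta=d/(2n)$. The expected error is at most $\delta+\tau+k^*\tau^{1/k^*}/m'$, where $\tau\le1$ and $\tau=O(\Delta)$. If $m'<m$, then the last term is at most $k^*d/n=O(\Delta)$.

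\emph{The kernels for the lower bound.} Let $X=[N]\times[0,1]$, and call $\{a\}\times[0,1]$ region $a$. All labels are $+1$. Following~\eqref{eq:config}, take orthonormal vectors $e_0$ and $e_x$, $x\in X$. For $a\in[N]$, let $K_a$ have the feature map
\[
\phi_a(x)=\begin{cases}\rho\,e_0+\sqrt{B-\rho^2}\,e_x\quad&\text{if $x$ is in region $a$},\\ \sqrt B\,e_0&\text{otherwise}.\end{cases}
\]
On any pair of points, all but at most two of these kernels take the value $B$. Shattering three pairs requires four kernels on each side of a threshold, so the pseudodimension is at most $2$. Every $h\in\cF_{K_a}$ is at most $\rho$ at all but countably many points of region $a$. It therefore errs almost surely on examples that are uniform on that region.

\emph{The environments.} To draw a task from $Q_a$, first draw $\nu_a\sim\Pi_0$ and $\nu_b\sim\Pi_1$ for $b\ne a$, all independently, and place each measure on its region. We consider two designs.
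\begin{itemize}
\item[I.] Let $r=m^*-1$. The task is $\nu_b$ for a uniformly random $b$.
\item[II.] Let $r=k^*-1$. The task is the mixture $\frac1N\sum_b\nu_b$.
\end{itemize}
Design II is used only if $k^*\ge2$, since otherwise $\Delta^{1/k^*}/m\le\Delta$. In design I, the features under $\phi_a$ of the support of a task are either $v_0$ alone or a subset of a copy of $\{v_1,\dots,v_r\}$. In design II they form a subset of a copy of $\{v_0,\dots,v_r\}$. By the definitions of $m^*$ and $k^*$, in both designs $er^\gamma(K_a)=0$ in the environment $Q_a$. On the other hand, $\oer^\rho(K_b)\ge\beta_r/N$ for every $b\ne a$.

\emph{Identifying $a$.} Let $Q_*$ be the environment that uses $\Pi_1$ in all regions. The regions of the examples in a training set have the same distribution under $Q_a$ and $Q_*$. Let $p$ be the probability that more than $r$ of them lie in region $a$. By Lemma~\ref{lem:atoms}, the likelihood ratio of a training set under $Q_a$ and $Q_*$ is at most $2$ on this event and equals $1$ outside it. So the Kullback--Leibler divergence for $t$ training sets is at most $tp\ln2$. By Fano's inequality, a learner finds a uniformly random $a$ with probability at most $(tp+1)/\log_2N$. We thus have an instance with gap $\beta_r/(2N)$ whenever
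\begin{equation}
N\ge16\quad\text{and}\quad tp\le\tfrac14\log_2N.
\label{eq:fano}
\end{equation}

If $m<m^*$, then $p=0$ in design I, and we take $N=16$. Otherwise let $T=t/\ln(et)$. Note that $1\le T\le7/\Delta$ and $\ln(16T)\ge\frac12\ln(et)$.

In design I we take $N=\lceil16T\rceil$. Then $p\le1/N$, so $tp\le\frac1{16}\ln(et)$ and~\eqref{eq:fano} holds. The gap has order $\Delta$.

In design II we take $N=\lceil16mT^{1/k^*}\rceil$. Then $p\le(m/N)^{k^*}$, so
\[
tp\le16^{-k^*}\ln(et)\le\frac{\ln(et)}{8k^*}\le\tfrac14\ln N,
\]
and~\eqref{eq:fano} holds again. The gap has order $\Delta^{1/k^*}/m$. Lemma~\ref{lem:sum} completes the proof.
\qed
\end{proof}

The logarithm in $\Delta$ appears because the learner has to single out one of $N$ candidates. The same mechanism is known from proper PAC learning~\cite{BHMZ}.

\subsection{Arbitrary environments}

Here we assume that $\rho\le\gamma/2$, so that $B/\gamma^2\le R\le4B/\gamma^2$, and that $R$ exceeds a sufficiently large absolute constant $R_0$. Each of the two terms in Theorem~\ref{thm:main}(a) needs its own instance.

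\begin{lemma}
\label{lem:tasks}
There is an instance with gap $c\min\{1,\sqrt{d\ln R/n}\}$.
\end{lemma}
\begin{proof}
Let $r=\lfloor\log_2(B/(4\gamma^2))\rfloor$ and fix a bijection $\iota:\{0,1\}^r\to[2^r]$. On $X=[r]\times\{0,1\}\times\{-1,1\}$, let $K_\omega$, $\omega\in\{0,1\}^r$, have the feature map
\[
\phi_\omega(j,b,y)=\gamma\big(\sqrt{3\iota(\omega)},\ y\llbracket\omega_j=b\rrbracket\big)\in\mathbb{R}^2.
\]
These kernels are bounded by $B$. Their values on any pair of points increase with $\iota(\omega)$, so the pseudodimension is at most $1$.

The task $P_{j,b}$ is uniform on the two examples $((j,b,y),y)$, $y=\pm1$. Both errors of $K_\omega$ on this task are $0$ if $\omega_j=b$ and $1/2$ otherwise. The environment $Q_\omega$ picks $j$ uniformly and sets $b=\omega_j$ with probability $(1+\eta)/2$, where $\eta=\frac13\min\{1,\sqrt{r/t}\}$. The excess error of $K_{\omega'}$ is then $\frac{\eta}{2r}|\{j:\omega'_j\ne\omega_j\}|$.

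Flipping one bit of $\omega$ changes the distribution of $t$ tasks by at most $3t\eta^2/r\le1/3$ in Kullback--Leibler divergence, and hence by less than $1/2$ in total variation. As in Assouad's lemma, every bit of the learner's output is wrong with probability at least $1/4$. The gap is therefore $\eta/8$.
\qed
\end{proof}

The second instance is more involved and is constructed in Appendix~\ref{app}. Let $\Lambda=\min\{m,\ln(n/d)\}$.

\begin{lemma}
\label{lem:examples}
There is an instance with two kernels and gap
\[
c\min\Big\{1,\frac{R}{\sqrt{m(R+\Lambda)}}\Big\}.
\]
\end{lemma}

\begin{theorem}
\label{thm:agn}
If $\rho\le\gamma/2$, $R\ge R_0$ and $n\ge d\ge2$, then
\begin{align*}
\cE(n,m,d)&\le C\min\Big\{1,\ \sqrt{\frac{d\ln R}{n}}+\sqrt{\frac Rm}\Big\},\\
\cE(n,m,d)&\ge c\min\Big\{1,\ \sqrt{\frac{d\ln R}{n}}+\sqrt{\frac Rm\cdot\frac{R}{R+\Lambda}}\Big\}.
\end{align*}
\end{theorem}
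\begin{proof}
Let the learner minimize $\frac1n\sum_ig_K(\bz_i)$ for the ramp loss, up to an additive $1/n$. We have $\E g_K(\bz)\le er^\gamma(K)$ for every $K$. By the first part of~\eqref{eq:two}, the expected excess error is at most $2\E W+2\sqrt{R/m}+1/n$, and Lemma~\ref{lem:g} gives the upper bound. The lower bound follows from Lemmas~\ref{lem:sum}, \ref{lem:tasks} and~\ref{lem:examples}.
\qed
\end{proof}

\noindent\textbf{Discussion:}
\begin{enumerate}
\item For $n\le de^R$ the two bounds agree up to an absolute constant, in all four parameters $n,m,d,R$. For larger $n$ they differ by a factor of order at most $\sqrt{\ln(n/d)/R}$.
\item Since $\Lambda\le m$, the lower bound is at least $c\min\{1,R/m\}$ for every $n$. Tasks can therefore replace examples in realizable environments once $m\ge m^*$, but not in general ones. In particular, some dependence on the data, such as that through $\hat p_z$ in Theorem~\ref{thm:main}(b), is needed for a bound to vanish with $m$ fixed.
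\end{enumerate}

\section{Conclusions}

We have strengthened the lifelong learning bound of~\cite{PB} and shown that choosing a kernel can require far fewer examples per task than solving the tasks. In the realizable case we found the exact number of examples that makes learning possible, together with the optimal rate. In the general case we found the optimal rate for up to $de^R$ tasks.

Two quantitative questions remain open. One is the gap in Theorem~\ref{thm:agn} for still larger $n$. The other is the dependence on the margins of the constants in Theorem~\ref{thm:real}. Our lower bounds are worst-case statements over kernel families and, in keeping with the model of~\cite{PB}, concern learners that return a member of the family. We have not addressed computational efficiency.

\begin{thebibliography}{99}
\bibitem{ABMT} Adiprasito, K., B\'ar\'any, I., Mustafa, N.H., Terpai, T.: Theorems of Carath\'eodory, Helly, and Tverberg without dimension. arXiv:1806.08725
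\bibitem{Ali} Aliakbarpour, M., Bairaktari, K., Brown, G., Smith, A., Srebro, N., Ullman, J.: Metalearning with very few samples per task. In: COLT (2024)
\bibitem{AHMS} Alon, Y., Hanneke, S., Moran, S., Shalit, U.: On the ERM principle in meta-learning. arXiv:2411.17898
\bibitem{BM} Bartlett, P.L., Mendelson, S.: Rademacher and Gaussian complexities: risk bounds and structural results. JMLR 3 (2002)
\bibitem{Baxter} Baxter, J.: A model of inductive bias learning. JAIR 12 (2000)
\bibitem{BOT} Bogdanov, A., Obata, K., Trevisan, L.: A lower bound for testing 3-colorability in bounded-degree graphs. In: FOCS (2002)
\bibitem{BHMZ} Bousquet, O., Hanneke, S., Moran, S., Zhivotovskiy, N.: Proper learning, Helly number, and an optimal SVM bound. In: COLT (2020)
\bibitem{CL} Cai, T.T., Low, M.G.: Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Ann. Statist. 39 (2011)
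\bibitem{Chen} Chen, X., Ferreira Pinto Jr., R., Harms, N., Patel, S., Servedio, R.A.: Distribution-free halfspace testing with samples. arXiv:2608.11346
\bibitem{CMR} Cortes, C., Mohri, M., Rostamizadeh, A.: Generalization bounds for learning kernels. In: ICML (2010)
\bibitem{Haussler} Haussler, D.: Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. J. Combin. Theory Ser. A 69 (1995)
\bibitem{HSV} H\"offgen, K.-U., Simon, H.U., Van Horn, K.S.: Robust trainability of single neurons. J. Comput. Syst. Sci. 50 (1995)
\bibitem{Imp} Impagliazzo, R.: Hard-core distributions for somewhat hard problems. In: FOCS (1995)
\bibitem{KB} Kaas, R., Buhrman, J.M.: Mean, median and mode in binomial distributions. Statistica Neerlandica 34 (1980)
\bibitem{LS} Larsen, K.G., Schalburg, N.: Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692
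\bibitem{LNS} Lepski, O., Nemirovski, A., Spokoiny, V.: On estimation of the $L_r$ norm of a regression function. Probab. Theory Relat. Fields 113 (1999)
\bibitem{Maurer} Maurer, A.: Transfer bounds for linear feature learning. Machine Learning 75 (2009)
\bibitem{MPR} Maurer, A., Pontil, M., Romera-Paredes, B.: The benefit of multitask representation learning. JMLR 17 (2016)
\bibitem{PB} Pentina, A., Ben-David, S.: Multi-task and lifelong learning of kernels. In: ALT (2015). Corrected version: arXiv:1602.06531
\bibitem{Pisier} Pisier, G.: Remarques sur un r\'esultat non publi\'e de B. Maurey. S\'eminaire d'Analyse Fonctionnelle (1980--1981)
\bibitem{Sherstov} Sherstov, A.A.: The intersection of two halfspaces has high threshold degree. SIAM J. Comput. 42 (2013)
\bibitem{SB} Srebro, N., Ben-David, S.: Learning bounds for support vector machines with learned kernels. In: COLT (2006)
\bibitem{TJJ} Tripuraneni, N., Jordan, M.I., Jin, C.: On the theory of transfer learning: the importance of task diversity. In: NeurIPS (2020)
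\bibitem{YC} Ying, Y., Campbell, C.: Generalization bounds for learning the kernel. In: COLT (2009)
\bibitem{ZL} Zakerinia, H., Lampert, C.H.: Fast rate bounds for multi-task and meta-learning with different sample sizes. arXiv:2505.15496
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:examples}}
\label{app}

We construct two random tasks whose optimal errors differ but whose samples are almost identically distributed. Three known ideas enter. Sparse parity constraints can be satisfiable and yet look random locally~\cite{BOT}. Combinatorial constraints can be encoded as examples for a halfspace~\cite{HSV}. Two distributions with many equal moments can have different mean absolute values~\cite{LNS,CL}. We combine the first and the third as in the block composition of dual polynomials~\cite{Sherstov}.

\medskip\noindent\textbf{Step 1: matching moments.}
We claim that for every integer $L\ge1$ there are distributions $\nu_+,\nu_-$ on $[-1,1]$ whose moments agree up to order $L$ and which satisfy
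\begin{equation}
\E_{\nu_\pm}u^2\le\frac{C_1}{L^2},\qquad \mu_+-\mu_-\ge\frac{c_1}{L},\qquad\text{where }\mu_\pm=\E_{\nu_\pm}|u|,
\label{eq:nu}
\end{equation}
with absolute constants $C_1,c_1>0$. On $[-\pi,\pi]$ let
\[
F(\varphi)=\frac{\sin^2(L\varphi/2)}{\sin^2(\varphi/2)}=\sum_{|j|<L}(L-|j|)e^{\mathrm{i}j\varphi},
\]
and let $J=F^2/\int F^2$ be the Jackson kernel. Since $\int F^2$ has order $L^3$, we have $J(0)\ge cL$ and $\int\sin^2(\varphi/2)J\le\int F/\int F^2\le C/L^2$. The kernel $J$ has degree $2L-2$ and non-negative Fourier coefficients. Hence
\[
J(\varphi)\cos(3L\varphi)=\sum_{L<j<5L}\kappa_j\cos(j\varphi),\qquad\kappa_j\ge0,\quad\sum_j\kappa_j=J(0).
\]
Let $\nu_\pm$ be the law of $\sin(\varphi/2)$ when $\varphi$ has density $J(\varphi)(1\mp\cos(3L\varphi))$. These densities are at most $2J$, which gives the first part of~\eqref{eq:nu}. Odd moments vanish. Even moments up to order $L$ agree, because $\sin^{2i}(\varphi/2)$ is a trigonometric polynomial of degree $i$. Finally, $\int|\sin(\varphi/2)|\cos(j\varphi)\,d\varphi=-4/(4j^2-1)$, so $\mu_+-\mu_-=\sum_j8\kappa_j/(4j^2-1)\ge c_1/L$.

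\medskip\noindent\textbf{Step 2: parity constraints.}
Fix an integer $A$ with $(1+16C_1)A^{-1/4}\le c_1/4$, and let
\[
V=\Big\lfloor\frac{B}{7650A\gamma^2}\Big\rfloor,\qquad N=AV,\qquad q=\Big\lfloor\frac{V}{48eA}\Big\rfloor+1.
\]
If $R_0$ is large enough, then $V\ge1$ and $cR\le q\le CR$.

Draw $N$ tuples $(v_{j1},\dots,v_{j4})$ independently and uniformly from $[V]^4$. The probability that every index occurs an even number of times in $i$ given tuples is at most $(4i-1)!!\,V^{-2i}\le(4i/V)^{2i}$. Moreover,
\[
\sum_{1\le i<q}\binom Ni\Big(\frac{4i}V\Big)^{2i}\le\sum_{1\le i<q}\Big(\frac{16eAi}{V}\Big)^i\le\sum_{i\ge1}3^{-i}<1.
\]
So we can fix tuples for which this happens for no non-empty set of fewer than $q$ of them.

For $\omega\in\{\pm1\}^V$ write $\omega[j]=(\omega_{v_{j1}},\dots,\omega_{v_{j4}})$, and for $b\in\{\pm1\}^4$ write $\chi(b)=b_1b_2b_3b_4$. We consider two distributions of $\sigma\in\{\pm1\}^N$. In the \emph{planted} one, $\sigma_j=\chi(\omega[j])$ for a uniform $\omega$. In the \emph{null} one, $\sigma$ is uniform. By the choice of the tuples, any fewer than $q$ coordinates of $\sigma$ are uniformly distributed in both cases.

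\medskip\noindent\textbf{Step 3: the tasks and their errors.}
Take orthonormal vectors $e_{v,\pm}$, $v\in[V]$, and $f_{j,b}$, $j\in[N]$, $b\in\{\pm1\}^4$. Given parameters $\theta_{j,b}\in[-1,1]$, we associate $44$ weighted points with the $j$-th tuple:
\begin{itemize}
\item for each of its four entries $v$, three points of weight $1$ with the vectors $-e_{v,+}$, $-e_{v,-}$ and $e_{v,+}+e_{v,-}$;
\item for each $b$, a pair of points with the vectors $\sum_{i=1}^4e_{v_{ji},-b_i}-f_{j,b}$ and $f_{j,b}$ and the weights $1+\theta_{j,b}$ and $1-\theta_{j,b}$, respectively.
\end{itemize}
These $44N$ points are regarded as distinct and form the input space. The feature of a point is its vector multiplied by $\sqrt{B/17}$, which defines a kernel $K$ bounded by $B$. The task $P_\theta$ draws a point with probability proportional to its weight and labels it $+1$. We claim that
\begin{equation}
\oer^\rho_{P_\theta}(K)=er^\gamma_{P_\theta}(K)=\frac{5-H(\theta)}{44},\qquad H(\theta)=\max_\omega\frac1N\sum_j|\theta_{j,\omega[j]}|.
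\label{eq:value}
\end{equation}

To bound $er^\gamma_{P_\theta}(K)$ from above, fix $\omega$. Let $w$ have coordinate $5$ at $e_{v,\omega_v}$ and $-1$ at $e_{v,-\omega_v}$. In every triple, exactly one vector has inner product less than $1$ with $w$. For $b\ne\omega[j]$ the four $e$-vectors of the pair $(j,b)$ contribute at least $2$, and coordinate $1$ at $f_{j,b}$ makes both inner products at least $1$. For $b=\omega[j]$ they contribute $-4$. Then one of the coordinates $1$ and $-5$ at $f_{j,b}$ gives inner product $1$ on the heavier point, and only the weight $1-|\theta_{j,b}|$ is lost. Since $\|w\|^2\le25(2V+16N)\le450AV$, inner product $1$ corresponds to a margin of at least $\sqrt{B/(7650AV)}\ge\gamma$ for $w/\|w\|$. So the $j$-th tuple costs a weight of at most $5-|\theta_{j,\omega[j]}|$.

To bound $\oer^\rho_{P_\theta}(K)$ from below, take any $w$ and count the points with non-positive inner product. The vectors of a triple sum to zero, so every triple contains an error. Call $v$ \emph{double} if the coordinates of $w$ at $e_{v,+}$ and $e_{v,-}$ are both non-negative. A triple of such a $v$ contains two errors, so a tuple with a double entry costs at least $5$. Choose $\omega$ so that the coordinate at $e_{v,-\omega_v}$ is negative whenever $v$ is not double. If the $j$-th tuple has no double entry, then the two inner products in the pair $(j,\omega[j])$ have a negative sum, and one of these points is an error. So every tuple costs at least $5-|\theta_{j,\omega[j]}|$. As $\oer^\rho_{P_\theta}\le er^\gamma_{P_\theta}$, this proves~\eqref{eq:value}.

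\medskip\noindent\textbf{Step 4: planted tasks have smaller error.}
Let
\[
L=\Big\lceil\frac{\min\{m+1,\log_2(4t)\}}{q}\Big\rceil,\qquad a^2=\min\Big\{1,\frac{qL}{4em}\Big\},\quad a>0.
\]
Given $\sigma$, draw independent $u_{j,b}\sim\nu_{\sigma_j\chi(b)}$ and put $\theta_{j,b}=au_{j,b}$. This defines a random planted task and a random null task. Using the planted $\omega$ in~\eqref{eq:value}, we see that $\E H\ge a\mu_+$ in the planted case.

In the null case, for each fixed $\omega$ the variables $|u_{j,\omega[j]}|$, $j\in[N]$, are independent with mean $(\mu_++\mu_-)/2$. With $\zeta=A^{1/4}/L$ we have $|u|\le\min\{|u|,\zeta\}+u^2/\zeta$. For the truncated part we apply Hoeffding's lemma and the maximal inequality over the $2^V$ choices of $\omega$. We bound the remainder by summing over all $16$ values of $b$. This gives
\[
\frac{\E H}{a}\le\frac{\mu_++\mu_-}2+\zeta\sqrt{\frac VN}+\frac{16C_1}{\zeta L^2}\le\frac{\mu_++\mu_-}2+\frac{c_1}{4L}\le\mu_+-\frac{c_1}{4L}.
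\]
So the expected error of $K$ on a null task exceeds that on a planted task by at least $ca/L$.

\medskip\noindent\textbf{Step 5: the samples are close in distribution.}
Given $\sigma$, the expectation of a monomial in $\theta$ depends on $\sigma_j$ only if some $\theta_{j,b}$ occurs in it with exponent greater than $L$. For a monomial of degree less than $qL$ this happens for fewer than $q$ indices $j$. By Step~2, such a monomial has the same expectation in the planted and the null case.

Let $P_0$ be the task with $\theta=0$. The density of $P_\theta$ with respect to $P_0$ is $1$ on the triples and $1+\xi\theta_{j,b}$ on the pair $(j,b)$, where $\xi=\pm1$ distinguishes its two points. Consider a sample from $P_0^m$, and condition on which pair, if any, contains each example. The signs $\xi$ are then independent and uniform. Expand the difference between the planted and the null density of the sample in products of these signs, which are orthonormal. The coefficient of a product of $i$ signs is zero for $i<qL$ and is always at most $2a^i$ in absolute value. So the squared $L_2(P_0^m)$ norm of the difference is at most
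\[
4\sum_{i\ge qL}\binom mi a^{2i}\le4\sum_{i\ge qL}\Big(\frac{ema^2}{i}\Big)^i\le\frac{16}3\,4^{-qL}.
\]
The total variation distance between the two samples is therefore at most $2^{1-qL}$, and it is zero if $qL>m$. By the choice of $L$ it is at most $1/(2t)$.

\medskip\noindent\textbf{Step 6: the instance.}
Take two copies of the input space, numbered $0$ and $1$. Let $K_i$ be equal to $K$ on copy $i$, to the constant $B$ on the other copy, and to zero across the copies. The environment $Q_i$ produces, with equal probabilities, a planted task on copy $i$ or a null task on the other copy. The constant kernel has error zero on all these tasks. By~\eqref{eq:value} and Step~4, in $Q_i$ the kernel $K_i$ has excess error zero and $K_{1-i}$ has excess error at least $ca/L$.

By Step~5, the distributions of $t$ training sets under $Q_0$ and $Q_1$ are within $1/2$ in total variation. So every learner picks the wrong kernel with probability at least $1/4$, and the gap is at least a constant times $a/L$. Finally, $qL\le q+5+2\Lambda\le C(R+\Lambda)$, and hence
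\[
\frac aL=\min\Big\{\frac{q}{qL},\ \frac{q}{\sqrt{4em\,qL}}\Big\}\ge c\min\Big\{\frac{R}{R+\Lambda},\ \frac{R}{\sqrt{m(R+\Lambda)}}\Big\}.
\]
If $m<R$, the first entry of the last minimum is at least $1/2$. If $m\ge R$, then $R+\Lambda\le2m$, so the first entry is at least $1/\sqrt2$ times the second. In both cases we obtain the stated gap.
\qed

\end{document}
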